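\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=purple,linkcolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question}{Research Question}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\avg}{\bar{\bm{z}}}
\newcommand{\SemiAlg}{\mathsf{SemiAlg}}
\newcommand{\NoPE}{\textnormal{\textsf{NoPE-AHAT}}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{The Counting Power of One Repeated Layer}
\author{Claude}
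\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S\"alzer, K\"ocher, Kozachinskiy, Zetzsche and Lin proved that transformers
without positional encodings express every semialgebraic counting property,
i.e., every Boolean combination of polynomial inequalities in the token counts.
We give a simpler proof. The known argument builds a chain of multiplication
gadgets for each monomial and then merges the resulting transformers. Ours
repeats one fixed layer, which replaces each component by the minimum of itself
and the average of another component. A single formula describes the whole run,
and shows that $d$ rounds of averaging deliver all monomials of degree at most
$d$ at once. The original bounds on depth, embedding dimension and precision
are retained. We also prove the converse, in a form showing that $d$ uniform
attention layers capture exactly the properties of degree at most $d$.
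\end{abstract}

\section{Introduction}

Formal languages have become a standard yardstick for what transformers
\citep{Vaswani17} can compute; see \citet{survey} for a survey. A basic case is
that of \emph{counting properties}, in which membership depends only on the
number $|w|_a$ of occurrences of each letter $a$ in the input $w$. Consider, for
instance,
\begin{equation}\label{eq:Ld}
  L_d := \{w\in\{a,b\}^* : |w|_b\le |w|_a^{\,d}\}.
\end{equation}
The language $L_1$ is a majority test, and one average over the input decides
it. For $d\ge2$, counts must be multiplied, although averages and ReLU networks
are piecewise linear. \citet{counting} discovered that transformers can do this,
and that they can check any Boolean combination of polynomial inequalities.
Their construction is assembled from gadgets tailored to the given polynomials,
which leads us to ask:

\begin{question}
How much machinery does a transformer really need to evaluate polynomials in the
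letter counts?
\end{question}

Our contribution is a short proof of their main theorem. We state it in its
sharp form, which includes the bound on depth (their Theorem~1.1 and
Proposition~A.1).

\begin{theorem}[\citealp{counting}]\label{thm:main}
Let $d\ge1$. Every Boolean combination of inequalities between integer
polynomials of degree at most $d$ in the letter counts is recognized by a
transformer with $d$ uniform single-head attention layers, without positional
encodings or masking. This holds for softmax attention at any temperature and
for average hard attention.
\end{theorem}

We index the components of each vector by words $u$ of length $d$, and apply
\[
  \bz[u]\ \leftarrow\ \min\bigl(\bz[u],\ \avg[\text{$u$ rotated by one letter}]\bigr)
\]
$d-1$ times, where $\avg$ is the average over all positions. One more average
then contains every monomial of degree at most $d$, up to a common positive
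factor. The property being recognized plays no part until the last feed-forward
network.

The principle of multiplying by averaging, and the use of the end marker to
equalize degrees, are due to \citet{counting}. What we remove is the apparatus
around them. Their proof stores the input letter throughout, runs a preliminary
stage for frequencies, appends a component for each multiplication subject to a
list of invariants, and needs a parallel composition lemma to combine monomials
and inequalities without adding depth. The rule above replaces all of this.

For completeness we also prove the converse, which together with
Theorem~\ref{thm:main} gives their characterization (their Theorem~1.2). Keeping
track of degrees refines it layer by layer.

\begin{theorem}\label{thm:char}
Average hard attention transformers without positional encodings recognize
exactly the semialgebraic counting properties. For each $d\ge1$, those with at
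most $d$ layers, all uniform, recognize exactly the properties of degree at most
$d$.
\end{theorem}

\citet{counting} prove the second statement for $d=1$, and one of its two
inclusions for all $d$. The other inclusion shows that the depth in
Theorem~\ref{thm:main} cannot be improved.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:capture} contains
the entire proof of Theorem~\ref{thm:main}. The converse is in
Section~\ref{sec:char} and two consequences are in Section~\ref{sec:apps}.
Section~\ref{sec:conc} discusses related work.

\section{Framework: Letter Counts and Attention}\label{sec:model}

\paragraph{Counting properties.}
Let $\Sigma$ be a finite alphabet and $\Gamma:=\Sigma\cup\{\$\}$, where $\$$ is
a fresh end marker. For $w\in\Sigma^*$ and $a\in\Gamma$, put
\[
  N:=|w|+1,\qquad x_a:=|w\$|_a,\qquad f_a:=x_a/N.
\]
Thus $x_\$=1$, and each \emph{frequency} $f_a$ lies in $[0,1]$. Write
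$\bx:=(x_a)_{a\in\Sigma}$. A subset of $\N^\Sigma$ is \emph{semialgebraic of
degree at most $d$} if it is defined by a Boolean combination of conditions
$p(\bx)>0$, with integer polynomials $p$ of degree at most $d$. Allowing other
comparisons or rational coefficients makes no difference. The class
$\SemiAlg[\le d]$ consists of the languages $\{w:\bx\in S\}$ for such sets $S$,
and $\SemiAlg$ is the union of these classes.

\paragraph{ReLU networks.}
A \emph{ReLU network} is a composition of maps
$\bm v\mapsto\ReLU(A\bm v+\bm b)$ with rational $A$ and $\bm b$, where
$\ReLU(s)=\max(s,0)$ acts componentwise. On nonnegative numbers, such networks
can copy, add and take minima, the last because
\begin{equation}\label{eq:min}
  \min(s,t)=\ReLU\bigl(\ReLU(s)-\ReLU(s-t)\bigr)\qquad(s,t\ge0).
\end{equation}

\paragraph{Attention layers.}
A \emph{layer} consists of rational affine maps $Q,K,V$ and a ReLU network
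$\mathcal N$. Given vectors $\bz_1,\dots,\bz_N$, it replaces each $\bz_i$ by
$\mathcal N(\bz_i,\sum_j\alpha_{ij}V\bz_j)$. The weights $\alpha_{ij}$ sum to $1$
over $j$ and are determined by the scores $s_{ij}=\langle Q\bz_i,K\bz_j\rangle$.
Under \emph{softmax attention} they are proportional to $e^{s_{ij}/\tau}$, for a
temperature $\tau>0$. Under \emph{average hard attention} they are spread evenly
over the positions $j$ that maximize $s_{ij}$. A layer is \emph{uniform} if
$Q=K=0$, in which case both rules give $\alpha_{ij}=1/N$. Our construction uses
only uniform layers with $V$ the identity, that is, layers of the form
\[
  \bz_i\ \leftarrow\ \mathcal N(\bz_i,\avg),\qquad
  \avg:=\tfrac1N(\bz_1+\dots+\bz_N).
\]

\paragraph{Transformers.}
A \emph{transformer} without positional encodings is an embedding $\iota$ of
$\Gamma$ into rational vectors, followed by finitely many layers. It embeds
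$w\$$ letter by letter, applies the layers, and accepts if the first component at
the end marker is positive. Following \citet{counting}, we write $\NoPE$ for the
class of languages recognized in this way with average hard attention, and
$\NoPE[\le d,\mathsf U]$ for those recognized with at most $d$ layers, all
uniform.

\section{Capturing Semialgebraic Properties by Iteration}\label{sec:capture}

Fix $d\ge1$. The components of our vectors are indexed by the words
$u=u_1\cdots u_d\in\Gamma^d$. Everything rests on the following fact.

\begin{proposition}\label{prop:monomials}
There are an embedding $\iota$ and a uniform layer $\lambda$ such that, on every
input, the average after $d-1$ applications of $\lambda$ satisfies
\[
  \avg[u]=x_{u_1}\cdots x_{u_d}/N^d\qquad\text{for all }u\in\Gamma^d.
\]
\end{proposition}

We first deduce the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
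On integers, the negation of $p>0$ is $1-p>0$. So the property is given by a
formula built with $\wedge$ and $\vee$ from atoms $p>0$ of degree at most $d$.
Apply $\lambda$ exactly $d-1$ times, and add one more uniform layer. Its network
receives the vector $\avg$ of Proposition~\ref{prop:monomials}. Since $x_\$=1$,
every monomial of degree at most $d$ equals $x_{u_1}\cdots x_{u_d}$ for a word
$u$ padded with end markers. Hence $p(\bx)/N^d$ is a fixed integer linear
combination of the components of $\avg$.

Let the network evaluate the formula, reading an atom $p>0$ as
$\ReLU(p(\bx)/N^d)$, $\wedge$ as $\min$, and $\vee$ as $+$. Every subformula
receives a nonnegative value, which is positive exactly when the subformula is
true. So the transformer recognizes the property.
\end{proof}

\paragraph{Overall idea.}
A component that holds $y$ at the positions carrying $a$, and $0$ elsewhere, has
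average $f_ay$. To multiply once more, we must put this average back on the
positions of a single letter. There is no need to look the letter up. Products of
frequencies can only decrease, so we take the minimum with a component that is
already supported on that letter and holds a shorter product. Its zeros stay
zero and its other entries are overwritten. Rotation supplies such a component.

\begin{proof}[Proof of Proposition~\ref{prop:monomials}]
Let $\iota(a)[u]$ be $1$ if $u_1=a$, and $0$ otherwise. Let $\lambda$ be the layer
\begin{equation}\label{eq:layer}
  \bz_i[u_1u_2\cdots u_d]\ \leftarrow\
  \min\bigl(\bz_i[u_1u_2\cdots u_d],\ \avg[u_2\cdots u_du_1]\bigr),
\end{equation}
implemented by \eqref{eq:min}. We claim that after $k\le d-1$ applications,
\begin{equation}\label{eq:run}
  \bz_i[u]=
  \begin{cases}
    f_{u_2}\cdots f_{u_{k+1}} & \text{if position $i$ carries $u_1$,}\\
    0 & \text{otherwise,}
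  \end{cases}
  \qquad\text{and hence}\qquad
  \avg[u]=f_{u_1}\cdots f_{u_{k+1}}.
\end{equation}
For $k=0$ the product $f_{u_2}\cdots f_{u_{k+1}}$ is empty, and this is the
definition of $\iota$. If \eqref{eq:run} holds for some $k\le d-2$, then
\[
  0\ \le\ \avg[u_2\cdots u_du_1]=f_{u_2}\cdots f_{u_{k+2}}\ \le\
  f_{u_2}\cdots f_{u_{k+1}}.
\]
So \eqref{eq:layer} writes $f_{u_2}\cdots f_{u_{k+2}}$ at the positions carrying
$u_1$ and leaves $0$ at the others. This is the claim for $k+1$. The case $k=d-1$
is the proposition.
\end{proof}

This finishes the proof of Theorem~\ref{thm:main}.

\begin{example}
For $d=3$, the rotations of $abc$ evolve as follows. ``Entry'' is the value at
the positions carrying the first letter of $u$. Each new entry is the previous
average of the next component, taken cyclically.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
 & \multicolumn{2}{c}{$u=abc$} & \multicolumn{2}{c}{$u=bca$}
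 & \multicolumn{2}{c}{$u=cab$}\\
$k$ & entry & average & entry & average & entry & average\\
\midrule
0 & $1$ & $f_a$ & $1$ & $f_b$ & $1$ & $f_c$\\
1 & $f_b$ & $f_af_b$ & $f_c$ & $f_bf_c$ & $f_a$ & $f_cf_a$\\
2 & $f_bf_c$ & $f_af_bf_c$ & $f_cf_a$ & $f_bf_cf_a$ & $f_af_b$ & $f_cf_af_b$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{remark}
The quantitative claims of \citet{counting} can be read off. A word interacts
only with its rotations. So if the negation-free formula has $M$ distinct
monomials, we may discard all but $dM$ components. Every number computed is an
integer multiple of $N^{-d}$ and is bounded independently of $w$, so
$O(\log N)$ bits of rational precision suffice. The output is also the same at
every position, so it does not matter where it is read.
\end{remark}

\section{Characterizing Counting Properties by Depth}\label{sec:char}

Theorem~\ref{thm:main} gives $\SemiAlg[\le d]\subseteq\NoPE[\le d,\mathsf U]$.
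The next proposition therefore completes Theorem~\ref{thm:char}. Its first part
is the case analysis of \citet[Proposition~4.1]{counting}, arranged so that the
degrees can be followed.

\begin{proposition}\label{prop:converse}
$\NoPE\subseteq\SemiAlg$, and $\NoPE[\le d,\mathsf U]\subseteq\SemiAlg[\le d]$
for all $d\ge1$.
\end{proposition}

\begin{proof}
By induction over the layers, all positions carrying the same letter $a$ hold the
same vector $\bz_a$. A layer acts on these vectors by
\begin{equation}\label{eq:letters}
  \bz_a\ \leftarrow\ \mathcal N\Bigl(\bz_a,\
  \frac{\sum_{b\in B_a}x_bV\bz_b}{\sum_{b\in B_a}x_b}\Bigr),
\end{equation}
where $B_a$ is the set of letters that maximize $\langle Q\bz_a,K\bz_b\rangle$
among the letters $b$ with $x_b>0$. The denominator is positive, since $x_\$=1$
makes $B_a$ nonempty. We use \eqref{eq:letters} to define $\bz_a$ also when $a$
does not occur.

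Follow this computation while maintaining a finite partition of $\N^\Sigma$ into
semialgebraic cells. On each cell, every number computed so far will be a
quotient $p(\bx)/q(\bx)$ of polynomials over $\Q$, with $q>0$ on the cell. We
start with a single cell, and may split a cell by the sign of any such number,
because that is the sign of $p$. Before each attention step, split by the signs
of the counts and of the differences between scores. This makes every $B_a$
constant on each cell. Before each ReLU, split by the sign of its argument. This
makes it the identity or zero on each cell. All remaining operations are sums,
products and divisions by a positive sum of counts, and these preserve the
required form. After a last split by the sign of the output, the accepted vectors
$\bx$ form a union of cells.

If all layers are uniform, we may take $B_a=\Gamma$, as absent letters contribute
nothing. Attention then needs no splits, and its denominator is
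$N=1+\sum_{b\in\Sigma}x_b$. By induction on $k$, every number in layer $k$ has
the form $p(\bx)/N^k$ with $\deg p\le k$ on each cell: the previous state
$p/N^{k-1}$ equals $pN/N^k$, an average has the form $\sum_bx_bp_b/N^k$ with
$\deg p_b\le k-1$, and rational affine maps preserve the form. Hence every split
uses a polynomial of degree at most $d$.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Optimality of the depth}

\begin{corollary}
For $d\ge2$, the language $L_d$ of \eqref{eq:Ld} is in $\NoPE[\le d,\mathsf U]$
but not in $\NoPE[\le d-1,\mathsf U]$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:char}, it suffices to show $L_d\notin\SemiAlg[\le d-1]$. Let
$p(X,Y)\ne0$ have degree less than $d$. Its monomials $X^iY^j$ have $i<d$, so the
numbers $i+dj$ are distinct. Thus $p(t,t^d)$ and $p(t,t^d+1)$ have the same
leading term in $t$, and the same sign for all large $t$. Finitely many such
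polynomials therefore cannot separate the count vectors $(t,t^d)$ and
$(t,t^d+1)$ when $t$ is large, whereas $L_d$ does.
\end{proof}

\subsection{Two-layer universality and undecidability}

The two-layer results of \citet[Theorems~1.3 and~1.4]{counting} follow by their
reduction, which we recall. The MRDP theorem \citep{Mat93} says that every
recursively enumerable subset of $\N^m$ has the form
$\{\bx:\exists\by\in\N^k\ p(\bx,\by)=0\}$ for some $k$ and some integer polynomial
$p$. It also implies that the existence of a zero over $\N$ of a given integer
polynomial is undecidable.

While $p$ has a monomial of degree above two, replace two of its factors $Z,Z'$
by a fresh variable $W$ and add the equation $W=ZZ'$. This gives a system of
degree at most two whose solutions over $\N$ project onto the zeros of $p$.
Assign a letter to each variable and apply Theorem~\ref{thm:main}, whose proof is
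effective. We obtain a transformer consisting of the layer \eqref{eq:layer} and
one read-out layer. Consequently, every recursively enumerable counting property
arises from the language of a two-layer uniform transformer by erasing auxiliary
letters, and emptiness is undecidable for such transformers.

\section{Concluding Remarks}\label{sec:conc}

\paragraph{Related Work.}
Uniform attention was used to compare linear combinations of counts by, among
others, \citet{barcelo} and \citet{YC24}. The polynomial case is due to
\citet{counting}. Their gadget computes $\ReLU(y-(1-e))$ from a value $y\in[0,1]$
and a stored letter indicator $e$, and then averages. \citet{mpnn} use the same
gadget, monomial by monomial, for message passing networks with mean aggregation.
These are the closest constructions that we know. Our step is to let each
component act as its own mask, and to pair components by rotation so that this
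remains possible in every round.

The remaining tools are standard. Computing minima with ReLUs is covered by
\citet{cookbook}, and layers that combine each vector with a pooled vector appear
in Deep Sets \citep{deepsets}. The vector in Proposition~\ref{prop:monomials} is,
up to the factor $N^{-d}$, a feature vector of the polynomial kernel
$(1+\langle\bx,\bx'\rangle)^d$ \citep{kernel}. Refining a partition layer by
layer while tracking degrees, as in Section~\ref{sec:char}, is familiar from VC
dimension bounds \citep{BMM98}. The restriction to rational weights in that
section cannot simply be dropped: with real weights, transformers recognize
undecidable counting properties \citep{dooley}.

\paragraph{Future Work.}
Our lower bound on depth concerns uniform layers only. We do not know how many
layers $L_d$ requires when arbitrary average hard attention or softmax attention
is allowed.

\end{document}
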